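# Completing Node Selecting Tree Transducers Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node selecting tree transducers (NSTTs) are learned by merging states as long as the automaton stays functional. We ask whether the partial NSTTs obtained in this way can be completed to total ones. This amounts to asking whether there is any regular target query for which all merges were right. We show that the problem is EXPTIME-complete on words and undecidable on trees, even for the NSTTs returned by the learning algorithm tRPNI. The size of their smallest completion has no computable bound.

**Keywords:** grammatical inference, state merging, tree automata, domino problem.

## 1 Introduction

Web information extraction relies on queries that select nodes in document trees. Carme, Lemay, and Niehren [6] proposed to learn such queries from examples in which every node is marked as selected or not. They represent queries by NSTTs, tree automata that accept at most one annotation of each tree. Their algorithm tRPNI starts from an automaton for the sample and merges states as long as this property, called functionality, survives.

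A query, however, gives every tree *exactly* one annotation. On small samples tRPNI may return a partial NSTT, which accepts no annotation of some documents [6, Sect. 6.2]. There are two possible explanations. The NSTT may merely lack states and rules. Or it may be a dead end: whatever the target is, one of the merges must be undone.

We study whether a learner can tell these cases apart. Call an NSTT *completable* if new states and rules can turn it into a deterministic NSTT that annotates every tree. We prove three results.

- On words, completability is EXPTIME-complete (Theorem 1).
- On trees it is undecidable, already with one constant and one binary symbol (Theorem 2). So no computable merge test excludes exactly the dead ends.
- It remains undecidable for the outputs of tRPNI, under every merging order that treats subtrees first (Theorem 3).

As a consequence, there are samples on which the merges of tRPNI are right only for non-regular queries. On others they are right only for targets whose size exceeds any prescribed computable function of the sample.

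**Related Work.** NSTTs were developed further in [5, 12]. To our knowledge, their completion has not been studied. The question does not arise for RPNI [14] or for subsequential transducers [15], which are deterministic on their input, so that missing transitions can be filled in freely. An NSTT is deterministic only on annotated trees, and a new rule may give a second annotation to a tree that already has one.

Completion is a classical topic for codes. Some finite codes lie in no finite maximal code [16], but every regular code lies in a regular maximal one [9]. Local automata can also be completed [2]. For NSTTs, regular completions may fail to exist, and their existence is undecidable.

The closest undecidability result we know concerns regular $k$-colourings of automatic graphs [1]. There the input relation can describe the steps of a Turing machine directly. State merging provides only ground equations, for which even the first-order theory of rewriting is decidable [8]. We reduce from the domino problem [3, 11]. Representing the grid by trees with two long branches is standard in ground tree rewriting [13], and replacing matching conditions by shapes that must not overlap goes back to Golomb [10]. The additional difficulty here is that every shape is a Cartesian product, and all products of the available factors are allowed.

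## 2 Node Queries and NSTTs

A signature $\Sigma$ is a finite set of constants, unary symbols, and binary symbols. An *annotated tree* $s$ is a tree over $\Sigma\times\{0,1\}$. We call the Booleans *labels* and write $\lfloor s\rfloor$ for the underlying tree over $\Sigma$. A *context* is a tree with one hole $\square$. For a symbol or context $c$ over $\Sigma$, we write $\hat c$ for $c$ with all labels $0$.

The *shadow* of a set $L$ of annotated trees is $\{\lfloor s\rfloor\mid s\in L\}$. The set is *functional* if no two members have the same underlying tree, and *total* if its shadow contains all trees. A *query* $q$ assigns an annotation to every tree, so it corresponds to a total functional language $\mathsf{lan}_q$. It is *regular* if $\mathsf{lan}_q$ is a regular tree language, or equivalently if $q$ is MSO-definable [17].

Unless stated otherwise, automata are bottom-up deterministic, possibly partial, and have only reachable states. We write $A(s)$ for the state to which $s$ evaluates, if there is one. An automaton is *trim* if every state occurs in a successful run.

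**Definition 1.** An *NSTT* is an automaton $A$ over $\Sigma\times\{0,1\}$ whose language $L(A)$ is functional.

Functionality and totality of regular languages are decidable.

A set of equations between annotated trees generates a congruence $\equiv$. Two trees are equivalent if one turns into the other by repeatedly replacing a subtree that is one side of an equation by the other side. The *closure* of a set is the union of the classes that meet it. We write $\equiv_A$ for the congruence generated by all pairs of trees that evaluate to the same state of $A$.

A query *respects* $\equiv$ if $\mathsf{lan}_q$ is a union of classes. Such a query is the same thing as *a family of functional classes whose shadows partition the set of all trees*.

## 3 State Merging

Let $S$ be a finite set of annotated trees and $\mathsf{sub}(S)$ the set of their subtrees. The *initial automaton* of $S$ has states $\mathsf{sub}(S)$, final states $S$, and just the rules by which each of these trees evaluates to itself. A *merge* identifies two states, and then all further states that must be identified to restore determinism. We view the resulting states as sets of trees. A merge is *licensed* if the resulting language is functional.

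A *sample* is a finite functional set $S$. The algorithm tRPNI [6] takes a sample and a linear order on $\mathsf{sub}(S)$. We assume only that the order is *admissible*: every tree comes after its proper subtrees. The trees are treated in turn. If the state of the current tree contains no earlier tree, tRPNI tries to merge it with the states of earlier trees, and performs the first licensed merge, if any.

Given equations $E$ between trees of $\mathsf{sub}(S)$, let $S/E$ be obtained from the initial automaton by merging the two sides of each equation. It is computable in polynomial time.

**Lemma 1.** *Let $\equiv$ be generated by $E$. The automaton $S/E$ is trim, and the trees evaluating to any one of its states form a class of $\equiv$. Hence $\equiv_{S/E}$ equals $\equiv$, and $L(S/E)$ is the closure of $S$.*

*Proof.* Every state contains a subtree of a member of $S$, so the automaton is trim. Only equivalent trees are ever identified. By induction, a tree evaluating to a state is therefore equivalent to the members of that state. Conversely, both sides of an equation evaluate to the same state, so applying an equation does not change the value of a tree. ∎

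## 4 Completions

**Definition 2.** A *completion* of an NSTT $A$ is an NSTT with total language whose states, rules, and final states include those of $A$. A query $q$ *fits* $A$ if it respects $\equiv_A$ and $L(A)\subseteq\mathsf{lan}_q$.

Fitting says that all merges leading to $A$ were right for the target $q$: they identified only trees that are interchangeable in $\mathsf{lan}_q$. In [6], a partial NSTT defines a query by selecting nothing in unrecognized trees. This padded query need not fit the NSTT.

**Proposition 1.** *An NSTT is completable if and only if some regular query fits it.*

*Proof.* The query defined by a completion of $A$ fits $A$. Conversely, let $q$ be regular and fit $A$, and let $M$ be the minimal automaton for $\mathsf{lan}_q$ having a rule for every left-hand side. Since $q$ respects $\equiv_A$, the map $\varphi(A(s))=M(s)$ is well defined. Extend it by the identity on the states of $M$.

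Let $B$ have the states of $A$ and of $M$, taken disjoint, and the rules of $A$. For each left-hand side $\sigma(p_1,\dots,p_k)$ without a rule in $A$, add a rule leading to the state that $M$ assigns to $\sigma(\varphi(p_1),\dots,\varphi(p_k))$. Make $p$ final if $\varphi(p)$ is final in $M$. By induction $\varphi(B(s))=M(s)$, so $L(B)=\mathsf{lan}_q$. Final states of $A$ stay final since $L(A)\subseteq\mathsf{lan}_q$. ∎

Fitting also has an operational meaning. Say that a finite set $S'$ of examples *refutes* $A$ if the $\equiv_A$-closure of $L(A)\cup S'$ is not functional. This is decidable: the closure is recognized by $A$ once we evaluate the examples, create a fresh state for each missing rule, and make their values final.

A query $q$ fits $A$ exactly when no finite subset of $\mathsf{lan}_q$ refutes $A$. Indeed, a functional language containing the total language $\mathsf{lan}_q$ must equal it.

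**Example 1.** Take constants $a_i$ and unary symbols $h_i$, with $i$ modulo $3$. Consider the sample of the six trees
$$\hat h_i((a_i,1))\qquad\text{and}\qquad \hat h_i((a_{i+1},0)).$$
Merge $(a_i,1)$ with $(a_{i+1},0)$ for each $i$. The language does not change, so all three merges are licensed. A fitting query would select the node of the tree $a_i$ if and only if it does not select that of $a_{i+1}$. This is impossible on a cycle of length three.

Dead ends require that both labels of some constant are in use.

**Proposition 2.** *An NSTT $A$ is completable if every constant $a$ has a label $b_a$ such that $(a,b_a)$ has no rule.*

*Proof.* Extend $L(A)$ by annotating every tree outside its shadow with $b_a$ at the $a$-leaves and $0$ elsewhere. No subtree of an added tree evaluates to a state. So the resulting regular query fits $A$. ∎

## 5 Completing NSTTs on Words

Words are trees over *monadic* signatures, which have no binary symbols.

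**Theorem 1.** *Over monadic signatures, an NSTT is completable if and only if some query fits it. The problem is EXPTIME-complete, and it is hard already for trim NSTTs over a fixed signature.*

### 5.1 Upper Bound

Let $Y$ be a set of states of $A$. For a constant $a$, let $n_Y(a)$ count the labels $b$ such that a rule for $(a,b)$ leads into $Y$. Call $a$ *full* if both labels have a rule. For a unary symbol $g$ and a state $p$, define $n_Y(g,p)$ and fullness of $(g,p)$ in the same way, from the rules for $(g,b)(p)$.

- $Y$ is *valid* if $n_Y(a)\le1$ for all $a$, with equality when $a$ is full.
- $Y'$ is a *$g$-successor* of $Y$ if $n_Y(g,p)=0$ for all $p\notin Y'$, and $n_Y(g,p)\le1$ for all $p\in Y'$, with equality when $(g,p)$ is full.

**Lemma 2.** *Some query fits $A$ if and only if there are valid sets $Y(c)$, one for each context $c$ over $\Sigma$, such that $Y(\square)$ contains all final states and each $Y(c[g(\square)])$ is a $g$-successor of $Y(c)$.*

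*Proof.* If $q$ fits $A$, let $Y(c)$ consist of the states $A(s)$ such that $C[s]\in\mathsf{lan}_q$ for some annotation $C$ of $c$. Here $s$ may be replaced by any tree with the same state. So if $A(s)=p$, every label $b$ counted by $n_{Y(c)}(g,p)$ yields a tree $C[(g,b)(s)]\in\mathsf{lan}_q$. Hence there is at most one such label, and none unless $p\in Y(c[g(\square)])$. If $p\in Y(c[g(\square)])$ and $(g,p)$ is full, the label of $g$ in a witness is counted. Validity is shown in the same way, and $Y(\square)$ contains the final states because $L(A)\subseteq\mathsf{lan}_q$.

Conversely, given the sets, annotate each tree from the leaf upwards while running $A$. At a node with context $c$ above it, choose the label whose rule leads into $Y(c)$, if there is one. Otherwise choose the least label without a rule, and label all higher nodes $0$. As long as the run exists, its state lies in the set of its context. The equality conditions therefore guarantee that a label without a rule exists when needed.

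Suppose $A(s)\in Y(c)$. By the successor condition, read downwards, every state of the run on $s$ lies in the set of its context. Since all counts are at most one, the procedure annotates the lower part of $c[\lfloor s\rfloor]$ by $s$. The labels it then gives to $c$ depend only on $c$ and $A(s)$. So the query respects $\equiv_A$. Taking $c=\square$ shows that its language contains $L(A)$. ∎

To test the condition, start from all valid sets and repeatedly delete those that lack a remaining $g$-successor for some $g$. The condition holds if and only if some surviving set contains all final states. This takes exponential time.

If the test succeeds, fix one surviving $g$-successor for each surviving set and each $g$. Then $Y(c)$ is computed from the root by a finite automaton, so the query constructed in Lemma 2 is regular. By Proposition 1, $A$ is completable.

### 5.2 Lower Bound

We reduce from the following problem. We are given variables $1,\dots,m$, a finite domain $D$ with $|D|\ge2$, a set $I$ of pairs $(k,x)$, and a set $F$ of tuples $(k,x,d,l,y)$. Here $k,l$ are variables, $x,y\in D$, $d\in\{\varepsilon,0,1\}$, and $k\ne l$ if $d=\varepsilon$. We ask for a map $\mathit{val}:\{0,1\}^*\times\{1,\dots,m\}\to D$ such that:

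- $\mathit{val}(\varepsilon,k)\ne x$ for all $(k,x)\in I$;
- for no $w$ and no $(k,x,d,l,y)\in F$ do both $\mathit{val}(w,k)=x$ and $\mathit{val}(wd,l)=y$ hold.

This problem is EXPTIME-hard, since EXPTIME equals alternating polynomial space [7]. Take an alternating polynomial space machine whose computations all halt. Give every configuration two successors, and let halting configurations repeat.

Variable $k$ holds the content of cell $k$ and a header consisting of a non-rejecting state, the head position, the scanned symbol, and a choice bit. Constraints with $d=\varepsilon$ make the headers agree with each other and with the tape. The other constraints make $wd$ carry successor $d$ of a universal configuration, or the chosen successor of an existential one. They are binary, because variable $k$ determines the next state, head position, and content of cell $k$. The set $I$ fixes the initial configuration.

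**The NSTT.** We use a constant $a$ and unary symbols $g_0,g_1,h$. Define contexts by $g_\varepsilon=\square$ and $g_{wd}=g_w[g_d(\square)]$.

Choose distinct trees over $\{a,g_0,g_1\}$, all with $N$ nodes: a *centre* $c_k$ and a *guard* $u_k$ for each variable, and a *link* $v_\phi$ for each $\phi\in I\cup F$. We take the least $N$ that provides enough trees and satisfies $2^N>|D|$, so $2^N$ is polynomial. Name distinct annotations of these trees as follows.

- The centre $c_k$ has annotations $\gamma_{k,x}$ for $x\in D$. All its other annotations are called *spare*.
- The guard has annotations $u_k[\infty]$, $u_k[\mathrm{free}]$, and $u_k[\gamma]$ for each spare annotation $\gamma$ of $c_k$.
- The link has annotations $v_\phi[1]$, $v_\phi[2]$, and $v_\phi[\mathrm{free}]$.

The equations $E$ are
$$\begin{array}{ll}
\gamma=u_k[\gamma] & \text{for spare annotations }\gamma\text{ of }c_k,\\
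u_k[\infty]=\hat g_d(u_k[\infty]) & \text{for }d=0,1,\\
\gamma_{k,x}=v_\phi[1] & \text{for }\phi=(k,x)\in I,\\
\gamma_{k,x}=\hat g_d(v_\phi[1]),\quad \gamma_{l,y}=v_\phi[2] & \text{for }\phi=(k,x,d,l,y)\in F.
\end{array}$$
The class of an annotated centre consists of itself and its partners in these equations, and it is functional. Placing it in an annotated context yields a class again.

Enumerate the annotated centres as $\gamma_1,\gamma_2,\dots$. Let $S$ contain both sides of the equations for $u_k[\infty]$, the trees $v_\phi[2]$ for $\phi\in I$, and all trees $\hat h^r(s)$ with $s\equiv\gamma_r$. The classes meeting $S$ are functional and have disjoint shadows. By Lemma 1, $S/E$ is a trim NSTT, and it has polynomial size.

**Correctness.** Let $q$ fit $S/E$, and consider how it annotates the centre in $g_w[c_k]$. A spare annotation $\gamma$ could be replaced by $u_k[\gamma]$. This would give $g_w[u_k]$ a second annotation besides $\hat g_w[u_k[\infty]]$. So the annotation is some $\gamma_{k,x}$, and we set $\mathit{val}(w,k)=x$. A violation of $\phi\in I$ would give two annotations of $v_\phi$. A violation of $\phi\in F$ at $w$ would give two annotations of $g_{wd}[v_\phi]$. Hence $\mathit{val}$ is a solution.

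Conversely, let $\mathit{val}$ be a solution. Take the classes of all $u_k[\infty]$, and of $v_\phi[2]$ for $\phi\in I$. For every context $c$ and variable $k$, take the class of $\hat c[\gamma]$, where

- $\gamma=\gamma_{k,\mathit{val}(w,k)}$ if $c=g_w$;
- $\gamma=\gamma_r$ if $c=h^r(\square)$ with $r\ge 1$ and $\gamma_r$ annotates $c_k$;
- $\gamma$ is a spare annotation of $c_k$ otherwise.

Every tree $c[c_k]$ is covered exactly once. A tree $c[u_k]$ is covered by the class of $u_k[\infty]$ if $c$ contains no $h$, and otherwise by at most one spare class. A tree $c[v_\phi]$ without $h$ is covered twice only if $\phi$ is violated. If it has $r\ge1$ occurrences of $h$, only the class of $\hat h^r(\gamma_r)$ can cover it.

Each uncovered tree has an annotation that is alone in its class: use the free annotation of its guard or link, if it has one, and arbitrary labels elsewhere. Adding these classes gives a query that fits $S/E$. This proves Theorem 1. ∎

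## 6 Completing NSTTs on Trees

We now use the signature $\Sigma_0=\{@,a\}$ with a binary symbol $@$ and a constant $a$.

A *domino system* $\mathcal D=(T,H,V)$ has a finite nonempty set $T$ of tiles and relations $H,V\subseteq T^2$. A *tiling* is a map $\tau:\mathbb N^2\to T$ such that, for all $i,j$,
$$(\tau(i,j),\tau(i+1,j))\in H\qquad\text{and}\qquad(\tau(i,j),\tau(i,j+1))\in V.$$
It is *periodic* if, for some $m\ge1$, it has period $m$ in both coordinates. We use the following theorem of Gurevich and Koryakov [11]; see also [4, Sect. 3.1].

**Fact 1.** *No decidable set contains all domino systems that have a periodic tiling and none of those that have no tiling.*

The theorem is usually stated for $\mathbb Z^2$. Both tileability and periodic tileability are the same for $\mathbb N^2$ and $\mathbb Z^2$.

Grid positions will be trees with two branches. The annotation of each branch names a tile. Equations on the left branch enforce $H$, equations on the right branch enforce $V$, and the accepted trees force both branches to name the same tile. The main work is to show that all the remaining trees can still be annotated.

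### 6.1 The Equations

Let $X=T\times\{0,1\}$ be the set of tiles with a parity *mark*. Let $K$ be the disjoint union of $X$ and four *escapes* $0,1,2,3$. The elements of $K$ are called *kinds*. The two *sides* $L$ and $R$ have the following conflict relations on $X$:
$$F^L=\{((t,k),(t',k))\mid (t,t')\notin H\},\qquad F^R=\{((t,k),(t',k'))\mid (t,t')\notin V\}.$$

For each side $d$, choose a *centre* $c^d$, *guards* $u^d_{xy}$ for $x,y\in K$, and *links* $v^d_{xy}$ for $(x,y)\in F^d$. These *atoms* are pairwise distinct trees over $\Sigma_0$ with the same number $N\ge3$ of nodes, where $2^N\ge|K|$. We omit $d$ in statements that hold for each side.

Assign a kind to every annotation of the centre, so that every kind is used and each $x\in X$ is used by exactly one annotation $\gamma_x$. For each guard, name distinct annotations $u_{xy}[\infty]$, $u_{xy}[\mathrm{free}]$, and $u_{xy}[\gamma]$ for all $\gamma$ of kind $x$. There are enough of them, since at least five annotations of the centre have other kinds. For each link, name distinct annotations $v_{xy}[1]$, $v_{xy}[2]$, and $v_{xy}[\mathrm{free}]$.

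Let $g$ be the context $\square\,@\,a$. The equations $E$ are, on both sides,
$$\begin{array}{ll}
\gamma=u_{xy}[\gamma] & \text{for }\gamma\text{ of kind }x\text{ and }y\in K,\\
\gamma_x=\hat g(v_{xy}[1]),\quad\gamma_y=v_{xy}[2] & \text{for }(x,y)\in F,\\
u_{xy}[\infty]=\hat g^2(u_{xy}[\infty]) & \text{for }x,y\in K.
\end{array}$$
From now on $\equiv$ is the congruence they generate, over $\Sigma_0$ or any larger signature.

A *tower* is a tree $g^i(\alpha)$ with $\alpha$ an atom. We write it $\langle\alpha,i\rangle$ and call $i$ its *level*. Its side is that of $\alpha$. The *skeleton* of a tree results from replacing every maximal tower subtree by a hole $\square^L$ or $\square^R$, according to its side.

**Lemma 3.** *Equivalent annotated trees have the same annotated skeleton. The class of a tree is obtained by replacing its maximal towers independently by equivalent ones.*

*Proof.* The two members of an equation are annotated towers of the same side. The only subtrees of $\langle\alpha,i\rangle$ with at least $N$ nodes are the $\langle\alpha,j\rangle$ with $j\le i$. So a tree $c[t]$ containing a tower $t$ is itself a tower exactly when $c$ is a power of $g$, a condition independent of $t$. Applying an equation therefore turns one maximal tower into a maximal tower of the same side and changes nothing else. ∎

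An annotated tower is *plain* if all its labels outside the atom are $0$. By inspection of $E$, plain towers fall into three sorts of classes, all of them functional.

- *Blocks.* If $\gamma$ has kind $x$, the class of $\hat g^i(\gamma)$ has the shadow
$$B(x,i)=\{\langle c,i\rangle\}\cup\{\langle u_{xy},i\rangle\mid y\in K\}\cup\{\langle v_{xy},i+1\rangle\mid (x,y)\in F\}\cup\{\langle v_{yx},i\rangle\mid(y,x)\in F\}.$$
- *Rays.* For a guard $u$ and $k\in\{0,1\}$, the class of $\hat g^k(u[\infty])$ has the shadow $\rho(u,k)=\{\langle u,i\rangle\mid i\bmod 2=k\}$.
- *Singletons.* Every other plain tower is alone in its class. By the free annotations, every tower over a guard or link is the shadow of a singleton.

Blocks of escapes contain no links. For $i<i'$ we have
$$B(x,i)\cap B(y,i')\ne\emptyset\iff i'=i+1\text{ and }(x,y)\in F.\tag{1}$$

**Lemma 4.** *Let $p$ be the class of a plain tower, or of an annotated tree over $\Sigma_0$ with fewer than $N$ nodes. One can construct a regular query $q_p$ over $\Sigma_0$ that respects $\equiv$, annotates towers plainly, and satisfies $p\subseteq\mathsf{lan}_{q_p}$.*

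*Proof.* We first partition the towers. Take $p$ if it consists of towers. On each side, cover every uncovered $\langle c,i\rangle$ by the block of $\hat g^i(\gamma)$, for one fixed $\gamma$ whose kind is an escape $e$. If $p$ is a ray or singleton over a guard $u_{xy}$, choose $e\ne x$. The shadows are disjoint, by this choice and (1). Cover the remaining towers by free singletons.

In an arbitrary tree, annotate the maximal towers in this way and label all other nodes $1$. If $p=\{s\}$ and $s$ has fewer than $N$ nodes, make one exception and annotate the tree $\lfloor s\rfloor$ by $s$. The query is regular, and it respects $\equiv$ by Lemma 3. ∎

The same construction without $p$ gives a regular *default query* $q_*$, over any signature containing $\Sigma_0$. It respects $\equiv$ and labels all nodes outside towers by $1$.

### 6.2 From Queries to Tilings

Let $\Phi$ be the set of pairs
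$$\big(\hat g^i(u^L_{xy}[\infty]),\ \hat g^j(u^R_{yx}[\infty])\big)$$
for all $i,j\in\mathbb N$ and $x,y\in K$, except those with $x=y\in T\times\{j\bmod2\}$. It is a union of products of rays.

**Proposition 3.** *Let $f$ be a binary symbol and $q$ a query that respects $\equiv$, with $\hat f(s,s')\in\mathsf{lan}_q$ for all $(s,s')\in\Phi$. Then $\mathcal D$ has a tiling. If $q$ is regular, $\mathcal D$ has a periodic tiling.*

*Proof.* Let $q$ annotate the two centres in $t_{ij}=f(\langle c^L,i\rangle,\langle c^R,j\rangle)$ by $\gamma$ and $\gamma'$, of kinds $x$ and $y$. Replace them by $u^L_{xy}[\gamma]$ and $u^R_{yx}[\gamma']$. We obtain a member of $\mathsf{lan}_q$ that annotates
$$f(\langle u^L_{xy},i\rangle,\langle u^R_{yx},j\rangle)$$
without using the annotations $[\infty]$. Since $\mathsf{lan}_q$ is functional, $\Phi$ cannot contribute an annotation of this tree. So $x=y=(\tau(i,j),j\bmod2)$ for some tile $\tau(i,j)$.

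Suppose $(\tau(i,j),\tau(i+1,j))\notin H$. The kinds $x,x'$ at these two positions have the same mark, so $(x,x')\in F^L$. In the annotation of $t_{ij}$, replace the left centre by $\hat g(v^L_{xx'}[1])$. In that of $t_{i+1,j}$, replace it by $v^L_{xx'}[2]$. This gives two annotations of $f(\langle v^L_{xx'},i+1\rangle,\langle c^R,j\rangle)$, a contradiction. The same argument on the right side shows that $\tau$ satisfies $V$.

If $q$ is regular, then $\{t_{ij}\mid\tau(i,j)=t\}$ is regular for every tile $t$, being the shadow of the intersection of $\mathsf{lan}_q$ with a regular language. Take the product of complete deterministic automata for these sets. Its states on $\langle c^L,i\rangle$ and $\langle c^R,j\rangle$ determine $\tau(i,j)$, and they are ultimately periodic in $i$ and $j$. So a shift of $\tau$ is periodic. ∎

### 6.3 From Tilings to Queries

**Proposition 4.** *If $\mathcal D$ has a tiling, there is a set $G\supseteq\Phi$ that contains exactly one annotation of every pair of a left and a right tower, and is closed under $\equiv$ in both components. If $\mathcal D$ has a periodic tiling, $G$ can be chosen so that $\{\hat f(s,s')\mid(s,s')\in G\}$ is regular for any binary symbol $f$.*

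*Proof.* We partition the pairs of towers into rectangles whose factors are shadows of blocks, rays, or singletons.

For every guard or link $\alpha$, choose an escape $e(\alpha)$. For links the choice is arbitrary. For $\alpha=u^d_{xy}$ we require:

(a) $e(\alpha)\ne y$;

(b) if $x$ is an escape, then $e(\alpha)$ has the same parity as $x$ when $d=L$, and the opposite parity when $d=R$.

Both conditions can be met, since there are two escapes of each parity.

Let $\tau$ be a tiling and put $x_{ij}=(\tau(i,j),j\bmod2)$. We take four families of rectangles.

1. $\rho(u^L_{xy},k)\times\rho(u^R_{yx},l)$ for all $x,y,k,l$, except when $x=y\in T\times\{l\}$.
2. $B^L(x_{ij},i)\times B^R(x_{ij},j)$ for all $i,j$.
3. $\{\langle\alpha,i\rangle\}\times B^R(e(\alpha),j)$, whenever $\alpha$ is a left guard or link and family 2 does not cover $(\langle\alpha,i\rangle,\langle c^R,j\rangle)$.
4. $B^L(e(\beta),i)\times\{\langle\beta,j\rangle\}$, whenever $\beta$ is a right guard or link and family 2 does not cover $(\langle c^L,i\rangle,\langle\beta,j\rangle)$.

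Within each of the families 1, 3, and 4, the rectangles are clearly disjoint. We check the other cases.

*Within family 2.* Let $(i,j)\ne(i',j')$. If $j=j'$, the left factors are disjoint by (1), since $\tau$ satisfies $H$. If $i=i'$, the right factors are disjoint, since $\tau$ satisfies $V$. Now let both coordinates differ. The left factors can meet only if $x_{ij}$ and $x_{i'j'}$ have the same mark, that is, if $j-j'$ is even. The right factors can meet only if $|j-j'|=1$.

*Families 1 and 2.* A tower $\langle u_{xy},i\rangle$ lies in $B(x',i')$ only if $x'=x$ and $i'=i$. So a common point $(\langle u^L_{xy},i\rangle,\langle u^R_{yx},j\rangle)$ would have $x=y=x_{ij}$. This case is excluded from family 1.

*Families 1 and 3.* A common point would have $\alpha=u^L_{xy}$ and $\langle u^R_{yx},j\rangle\in B^R(e(\alpha),j)$. Then $e(\alpha)=y$, contrary to (a). Families 1 and 4 are symmetric.

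*Families 2 and 3.* The set $B^R(e(\alpha),j)$ can meet a set $B^R(x,j')$ with $x\in X$ only in $\langle c^R,j\rangle$. The corresponding point is excluded by the definition of family 3. Families 2 and 4 are symmetric.

*Families 3 and 4.* In a common point, $\alpha$ would be a guard with first index $e(\beta)$, and $\beta$ a guard with first index $e(\alpha)$. By (b) for $\alpha$, the two escapes have the same parity. By (b) for $\beta$, they have opposite parities.

Families 2, 3, and 4 cover all pairs in which at least one atom is a centre. We cover each remaining pair by a product of free singletons.

Fix one annotation of each centre for each kind, and let $G$ be the union of the products of classes that correspond to our rectangles. Family 1 contributes exactly $\Phi$.

All pairs in $G$ are plain. The annotation of the atoms in $(\langle\alpha,i\rangle,\langle\beta,j\rangle)$ depends only on $\alpha$, $\beta$, the parity of $j$, and the tiles at those positions of $\{i-1,i\}\times\{j-1,j\}$ that exist. If $\tau$ is periodic, a finite automaton can compute these data. ∎

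### 6.4 Undecidability

**Theorem 2.** *No decidable set of trim NSTTs over $\{@,a\}$ contains all completable ones and none of those that no query fits. In particular, completability is undecidable.*

*Proof.* Let $p_1,p_2,\dots$ be the classes of the trees that occur as members of equations in $E$, and let $\ell$ be the context $a\,@\,\square$. Let $S$ contain

- the trees $s\,\hat@\,s'$ with $(s,s')\in\Phi$ and both levels at most $1$;
- the trees $\hat\ell^r(s)$, where $s\in p_r$ is a member of an equation.

By Lemmas 1 and 3, $S/E$ is trim and recognizes
$$\{s\,\hat@\,s'\mid(s,s')\in\Phi\}\ \cup\ \bigcup_r\hat\ell^r(p_r).$$
These sets are functional and have different skeletons, so $S/E$ is an NSTT.

If a query fits it, then $\mathcal D$ has a tiling, by Proposition 3 with $f=@$.

Now let $\mathcal D$ have a periodic tiling. Annotate the trees with skeleton $\square^L@\,\square^R$ by the set $G$ of Proposition 4. For each class $p_r$, annotate the tower in trees with skeleton $\ell^r(\square^d)$ by $q_{p_r}$. In both cases label the skeleton by $0$. Use $q_*$ on all other trees. This query is regular, respects $\equiv$ by Lemma 3, and its language contains $S$. So it fits $S/E$, which is completable by Proposition 1.

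Since $S/E$ is computable from $\mathcal D$, the theorem follows from Fact 1. ∎

**Corollary 1.** *No algorithm decides, given a completable NSTT over $\{@,a\}$ and a licensed merge, whether the result is completable.*

*Proof.* The initial automaton of a sample is completable, since its congruence is the identity. The merges leading from it to the NSTT $S/E$ above are all licensed, as merging only enlarges the language. A query that fits one automaton in this sequence fits all earlier ones. Testing the merges one by one, until the first failure, would therefore decide whether $S/E$ is completable. ∎

In the encoding of unranked trees in [6], only leaves can be selected. Theorem 2 holds in that setting too. Choose $N$ so that atoms have at least $|K|$ leaf annotations, and use $0$ as the default label. The typed merging of [6] makes no difference either, since there is only one constant and hence one type.

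## 7 Application to tRPNI

The NSTTs above arise from licensed merges, but tRPNI need not choose these merges. We now force it to do so. The price is a signature that depends on $\mathcal D$.

**Theorem 3.** *From a domino system $\mathcal D$ one can compute a sample $S$, over constants and binary symbols, on which tRPNI returns the same NSTT $A$ for all admissible orders. Some query fits $A$ if and only if $\mathcal D$ has a tiling, and $A$ is completable if and only if $\mathcal D$ has a periodic tiling.*

*Proof.* Let $W$ consist of the annotated trees over $\Sigma_0$ with fewer than $N$ nodes and the plain towers of level at most $2$. It is closed under subtrees and contains both members of each equation of $E$. Let $P$ be the set of classes that meet $W$. For $p\in P$, the query $q_p$ of Lemma 4 annotates each tree in the shadow of $W$ by a member of $W$.

Add binary symbols $f$ and $h_p$ for $p\in P$, and abbreviate $(h_p,b)(s,(a,0))$ by $h_{p,b}(s)$. Put
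$$\begin{aligned}
S_1={}&\{\hat f(s,s')\mid(s,s')\in\Phi\cap W^2\}\\
&\cup\{h_{p,0}(s)\mid p\in P,\ s\in W\cap p\}\\
&\cup\{h_{p,1}(s)\mid p\in P,\ s\in(W\cap\mathsf{lan}_{q_p})\setminus p\},\\
S_{k+1}={}&\{h_{p,1}(s)\mid p\in P,\ s\in S_k\},
\end{aligned}$$
and $S=S_1\cup S_2\cup S_3$. Then $\mathsf{sub}(S)=W\cup S$.

Let $A$ result from the initial automaton by identifying equivalent trees of $W$, and identifying all trees of $S$ into one state $\mathit{ok}$. It is deterministic, because $\equiv$ is a congruence and all rules for the new symbols lead to $\mathit{ok}$. By Lemma 1 applied to $W$, its other states recognize the classes in $P$.

So $L(A)$ consists of the trees obtained by applying any number of operations $h_{r,1}$, with $r\in P$, to a *base* of one of two forms:

- $\hat f(s,s')$ with $(s,s')\in\Phi$;
- $h_{p,b}(s)$, where $s\in\mathsf{lan}_{q_p}$, the class of $s$ is in $P$, and $b=0$ exactly when $s\in p$.

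The underlying tree determines the position of the base, which is its lowest node outside $\Sigma_0$, and then all labels. Hence $A$ is an NSTT, and $S\subseteq L(A)$ is a sample.

*The run of tRPNI.* We maintain two invariants. Trees in the same current state have the same value in $A$. Treated trees with the same value in $A$ are in the same current state.

Merging two states of equal value preserves the first invariant, since $A$ is deterministic. It yields a subset of $L(A)$, so it is licensed. Both invariants therefore persist, provided that every attempted merge of states with different values is refused.

Each state in an attempted merge contains a tree of $W\cup S_1\cup S_2$. Indeed, let $h_{p,1}(h_{r,1}(s))\in S_3$ be the current tree or an earlier one. Its subtrees $s$ and $h_{r,1}(s)$ have been treated, so they share a state. By determinism, the tree shares a state with $h_{p,1}(s)\in S_2$.

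A merge of states with different values thus identifies some $s\in W\cap p$ with some $s'\in(W\setminus p)\cup S_1\cup S_2$. Since $h_{p,0}(s)\in S$, the result accepts $h_{p,0}(s')$. But $S$ contains another annotation of that tree:

- If $s'\in S_1\cup S_2$, it contains $h_{p,1}(s')$.
- If $s'\in W\setminus p$, it contains some $h_{p,b}(s'')$, where $s''$ is the annotation of $\lfloor s'\rfloor$ by $q_p$. Either $s''\ne s'$ or $b=1$.

So the merge is refused. Hence tRPNI ends with $A$, and no further merge is licensed.

*Fitting queries.* If a query fits $A$, Proposition 3 gives a tiling, and a periodic one if the query is regular.

Conversely, take a tiling and the set $G$ of Proposition 4. Call a tree *special* if it is obtained by applying any number of contexts $h_r(\square,a)$ to either $f(t,t')$, with $t$ a left and $t'$ a right tower, or $h_p(t,a)$, with $t$ over $\Sigma_0$. This depends only on the skeleton.

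Define a query $q'$ as follows. On special trees, it annotates $(t,t')$ by $G$, or $t$ by $q_p$, and labels all other nodes $1$. Elsewhere it agrees with $q_*$. By Lemma 3 it respects $\equiv$.

In $\mathsf{lan}_{q'}$, all $f$-nodes have label $1$, and so does every leaf that is the second child of an $h_p$-node. Thus no subtree evaluates to $\mathit{ok}$, and $q'$ respects $\equiv_A$.

Consider the members of $\mathsf{lan}_{q'}$ whose underlying tree is in the shadow of $L(A)$. They are the special ones in which $(t,t')$ is annotated by a pair in $\Phi$, or $t$ by a tree whose class is in $P$. So they form a union of $\equiv_A$-classes. Replace them by $L(A)$, which is a functional $\equiv_A$-class with the same shadow. The resulting query fits $A$. If the tiling is periodic, this query is regular, and Proposition 1 applies. ∎

By Fact 1, it is undecidable whether the output of tRPNI on a given sample is completable. We draw three further consequences. Write $\|S\|$ for the total number of nodes in $S$.

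**Corollary 2.** *Let $b:\mathbb N\to\mathbb N$ be computable. For each of the following properties there is a sample $S$ on which tRPNI, with any admissible order, returns an NSTT $A$ with that property.*

1. *Some query fits $A$, but no regular query does.*
2. *$A$ is completable, but every completion has more than $b(\|S\|)$ states.*
3. *No query fits $A$, but there is a regular query consistent with $S$ whose examples with at most $b(\|S\|)$ nodes, taken together, do not refute $A$.*

*Proof.* We use the samples of Theorem 3. For (1), take a domino system that has a tiling but no periodic one [3].

If (2) failed, we could decide completability for these samples by checking all automata with at most $b(\|S\|)$ states. This would contradict Fact 1.

For (3), test whether the trees with at most $b(\|S\|)$ nodes can all be annotated without refuting $A$. This is decidable, and the test succeeds whenever $\mathcal D$ has a tiling. By Fact 1 it also succeeds for some $\mathcal D$ without a tiling. The closure of $L(A)$ and these annotations is then regular and functional. Labelling all trees outside its shadow by $0$ gives the required query. ∎

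## 8 Conclusion

The functionality test of tRPNI accepts merges that no target query justifies. We have shown that the exact test is EXPTIME-complete on words and undecidable on trees. A licensed merge always makes the hypothesis smaller, yet a sequence of them can make its smallest completion grow beyond every computable bound.

This does not affect identification from characteristic samples, on which all merges are right. It limits what any learner can know about its own merges before the sample becomes characteristic.

Our hard samples are artificial. We leave open whether Theorem 3 holds over a fixed signature, and whether completability becomes decidable for unranked documents of bounded depth when the repeated siblings on a page must all lie below one node.
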